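\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\bvec}[1]{\boldsymbol{#1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pole}{\mathrm{pole}}

\begin{document}

\title{Elementary pole expansions of the Fermi-Dirac function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Lin, Lu, Ying and E showed that on a bounded spectrum the Fermi-Dirac
  function can be approximated with logarithmically many simple poles. We
  give an elementary proof of this theorem, with the same pole counts and
  rates but a different choice of poles. It covers finite temperature, with
  or without a spectral gap, and zero temperature with a gap. The proof rests
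  on one partial fraction identity and one inequality for a product with
  geometrically spaced zeros. It uses no contour integral, conformal map or
  elliptic function.
\end{abstract}

\maketitle

\section{Introduction}

Let $\bvec{H}$ be a Hermitian matrix (or a bounded self-adjoint operator),
$\mu$ a chemical potential and $\beta$ an inverse temperature. With
$\bvec{B}=\bvec{H}-\mu$, the Fermi operator is
\begin{equation}
  \bvec{\rho}=2\bigl(1+e^{\beta\bvec{B}}\bigr)^{-1}=1-g(\bvec{B}),
  \qquad g(x)=\tanh(\beta x/2).
\end{equation}
Throughout, $0\le E_g\le\abs{x}\le E_M$ on the spectrum of $\bvec{B}$. At
zero temperature ($\beta=\infty$) we assume $E_g>0$ and put $g=\sgn$.

To compute $\bvec{\rho}$ without diagonalization, one replaces $g$ by a
polynomial or a rational function. For a gapless system of spectral width
$\Delta E$, the polynomial expansion of Goedecker and Colombo \cite{GC} has a
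cost proportional to $\beta\Delta E$. This was lowered to
$(\beta\Delta E)^{1/2}$ in \cite{Liang}, to $(\beta\Delta E)^{1/3}$ in
\cite{CKP}, and to $\log(\beta\Delta E)$ by the multipole method of
\cite{LLCE}. Lin, Lu, Ying and E \cite{LLYE} reached logarithmic cost with
simple poles only, so that each term requires one matrix inversion. As in
their paper, $N_{\pole}$ denotes the number of inversions, and a conjugate
pair of poles counts once. Their main result is that such expansions attain
the following errors in operator norm:
\begin{align}
  &\Or\bigl(e^{-\pi^2Q/(2\log(E_M/E_g)+3)}\bigr)
  &&\text{with } N_{\pole}=2Q, &&\text{if } E_g>0,\ \beta<\infty,
  \label{eq:gap}\\
  &\Or\bigl(e^{-\pi^2Q/(2\log(E_M/E_g)+3)}\bigr)
  &&\text{with } N_{\pole}=Q, &&\text{if } E_g>0,\ \beta=\infty,
  \label{eq:zero}\\
  &\Or\bigl(e^{-CQ/\log(\beta E_M)}\bigr)
  &&\text{with } N_{\pole}=2Q, &&\text{if } E_g\ge0,\ \beta<\infty.
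  \label{eq:gapless}
\end{align}
The last estimate concerns large $\beta E_M$, say $\beta E_M\ge2$. Their
derivation applies the trapezoidal rule to a Cauchy integral, after the
elliptic conformal map of Hale, Higham and Trefethen \cite{HHT}. Moussa
\cite{Moussa16} later computed minimax approximations, which need fewer poles,
and gave an empirical bound for their error.

The shortest alternative route that we know goes through the general theory
of Stieltjes functions \cite{BR,MR,BBL}, which can be applied to the
Matsubara sum. There the rate comes from Zolotarev's extremal problem, so it
depends on the solution of that problem by elliptic functions and on an
estimate for elliptic integrals; see \cite{BT}.

The aim of this note is to prove \eqref{eq:gap}--\eqref{eq:gapless}, with
absolute constants, by calculus alone. The only formula taken from outside is
the partial fraction expansion of $\tanh$. Our approximations have the form
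\begin{equation}\label{eq:form}
  g_N(x)=\sum_{j=1}^N\frac{w_jx}{x^2+\omega_j^2}
  =\Re\sum_{j=1}^N\frac{w_j}{x-i\omega_j}\qquad(x\text{ real}),
\end{equation}
with $w_j$ real and $\omega_j>0$, so that $N_{\pole}=N$. The poles and
weights depend only on $N$, $\beta$, $E_g$ and $E_M$, and at finite
temperature they are given by elementary formulas. They are not the
quadrature points of \cite{LLYE}, and we do not analyze that particular rule.

Several ingredients are known. The identity \eqref{eq:skeleton} below is the
skeleton approximation of the Cauchy kernel \cite{Oseledets,DKZ,Moussa19},
which Massei and Robol \cite{MR} apply to Stieltjes functions. Products with
geometrically spaced zeros, and their use for the sign function, go back to
Newman \cite{Newman}. Adjusting such zeros near an endpoint to obtain a sharp
exponent is also an old idea; see Ganelius \cite{Ganelius}. The shift by
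$\pi^2/\beta^2$ is from \cite{LLYE}. What we add is a short replacement for
the elliptic theory: it is enough to double the density of the zeros over a
factor of two beyond each end of the interval.

Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:ls}, which
is not needed for \eqref{eq:gap}--\eqref{eq:gapless}, improves the exponent
at finite temperature. Section~\ref{sec:num} lists the resulting pole counts.

\section{Rational expansions based on a geometric product}
\label{sec:main}

For distinct positive numbers $a_1,\dots,a_N$, let
\begin{equation}
  p(z)=\prod_{j=1}^N(a_j+z),\qquad
  W(z)=\frac{p(-z)}{p(z)}=\prod_{j=1}^N\frac{a_j-z}{a_j+z}.
\end{equation}
Clearly $\abs{W(s)}\le1$ for $s\ge0$. We first choose the $a_j$ so that $W$
is small on a given interval $[m,M]$, where $0<m\le M$, and then turn $W$
into a pole expansion.

For $N\ge5$, set
\begin{equation}
  h=\frac{\log(16M/m)}{N-4},\qquad
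  k=\Bigl\lceil\frac{\log2}{h}\Bigr\rceil,\qquad J=N-4k.
\end{equation}
Since $4k<4+(\log16)/h$, we have $Jh>\log(M/m)$. Take $a_j=me^{t_j}$, where
$t_1,\dots,t_N$ are the $J$ interior points and $4k$ margin points
\begin{equation}\label{eq:nodes}
  (n-\tfrac12)h\quad(1\le n\le J),\qquad
  -(n-\tfrac12)\tfrac h2,\quad Jh+(n-\tfrac12)\tfrac h2\quad(1\le n\le2k).
\end{equation}
We call these $a_j$ the \emph{nodes for $[m,M]$}, and claim that
\begin{equation}\label{eq:W}
  \abs{W(z)}\le\exp\Bigl(1-\frac{\pi^2}{2h}\Bigr)
  \qquad\text{for } m\le z\le M.
\end{equation}

To prove this, write $z=me^t$, so that $0\le t\le Jh$. We may assume that $z$
is not a node. Then $-\log\abs{W(z)}=\sum_j\phi(\abs{t-t_j})$, where
\begin{equation*}
  \phi(\tau)=\log\coth\frac\tau2
  =2\sum_{n=1,3,5,\dots}\frac{e^{-n\tau}}{n},\qquad \tau>0.
\end{equation*}
The series shows that $\phi$ is positive and convex, and that
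$\phi(\tau+kh)\le\phi(\tau)/2$. Hence the left margin contributes
\begin{equation*}
  \sum_{n=1}^{2k}\phi\bigl(t+(n-\tfrac12)\tfrac h2\bigr)
  \ge2\sum_{n=1}^{k}\phi\bigl(t+(n-\tfrac12)h\bigr)
  \ge\sum_{n=1}^{\infty}\phi\bigl(t+(n-\tfrac12)h\bigr).
\end{equation*}
The first step is convexity, applied to consecutive pairs of terms. The
second holds because each block of $k$ terms of the infinite sum is at most
half the preceding block. The same applies to the right margin, with $Jh-t$
in place of $t$. So the $N$ points \eqref{eq:nodes} contribute at least as
much as the whole lattice $(\ZZ+\frac12)h$.

The distances from $t$ to this lattice are $\alpha+nh$ and $h-\alpha+nh$,
$n\ge0$, for some $0<\alpha<h$. We average each pair by convexity, use that
the trapezoidal sum of a convex function is at least its integral, and
integrate by parts with $\phi'=-1/\sinh$:
\begin{align*}
  -\log\abs{W(z)}
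  &\ge2\sum_{n=0}^\infty\phi\bigl((n+\tfrac12)h\bigr)
  \ge\phi(h/2)+\frac2h\int_{h/2}^\infty\phi(\tau)\ud\tau\\
  &=\frac2h\int_{h/2}^\infty\frac{\tau\ud\tau}{\sinh\tau}
  \ge\frac2h\Bigl(\frac{\pi^2}{4}-\frac h2\Bigr).
\end{align*}
The last step uses $\tau/\sinh\tau\le1$ and
$\int_0^\infty\tau\ud\tau/\sinh\tau=2\sum_{n\text{ odd}}n^{-2}=\pi^2/4$. This
proves \eqref{eq:W}.

Now let $\beta<\infty$ and use the nodes for $[m,M]$ with
\begin{equation}\label{eq:mM}
  m=E_g^2+\pi^2/\beta^2,\qquad M=E_M^2+\pi^2/\beta^2.
\end{equation}
The partial fraction (Matsubara) expansion
$g(x)=\frac4\beta\sum_{l\ge1}x/\bigl(x^2+(2l-1)^2\pi^2/\beta^2\bigr)$ can be
written as
\begin{equation}\label{eq:F}
  g(x)=xF\Bigl(x^2+\frac{\pi^2}{\beta^2}\Bigr),\qquad
  F(z)=\frac4\beta\sum_{l=1}^\infty\frac1{z+s_l},\qquad
  s_l=\frac{4l(l-1)\pi^2}{\beta^2}\ge0.
\end{equation}
Thus for $z>0$ we have $F(z)=g(\xi)/\xi$, where $\xi^2=z-\pi^2/\beta^2$ and
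$\xi$ may be imaginary; the value at $\xi=0$ is $\beta/2$.

The polynomial $p(z)p(s)-p(-z)p(-s)$ vanishes when $z+s=0$. It is therefore
$z+s$ times a polynomial of degree less than $N$ in each variable. Dividing
by $(z+s)p(z)p(s)$ and taking partial fractions in both variables gives
\begin{equation}\label{eq:skeleton}
  \frac{1-W(z)W(s)}{z+s}
  =\sum_{j,n=1}^N\frac{r_jr_n}{(a_j+a_n)(z+a_j)(s+a_n)},
\end{equation}
where $r_j=p(a_j)/p'(-a_j)$ is the residue of $W$ at $-a_j$. Put $s=s_l$,
multiply by $4/\beta$ and sum over $l$. The result is
\begin{equation}\label{eq:remainder}
  F(z)-\sum_{j=1}^N\frac{w_j}{z+a_j}
  =W(z)\,\frac4\beta\sum_{l=1}^\infty\frac{W(s_l)}{z+s_l},
  \qquad w_j=r_j\sum_{n=1}^N\frac{r_nF(a_n)}{a_j+a_n}.
\end{equation}
Since $\abs{W(s_l)}\le1$, the remainder is at most $\abs{W(z)}F(z)$ in
absolute value for $z>0$.

Define $g_N$ by \eqref{eq:form} with these weights and
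$\omega_j=(a_j+\pi^2/\beta^2)^{1/2}$. If $E_g\le\abs{x}\le E_M$, then
$z=x^2+\pi^2/\beta^2$ lies in $[m,M]$, and
\[
  \abs{g(x)-g_N(x)}\le\abs{W(z)}\,\abs{g(x)}\le\abs{W(z)}.
\]
By \eqref{eq:W} and the spectral theorem,
\begin{equation}\label{eq:main}
  \norm{g(\bvec{B})-g_N(\bvec{B})}
  \le\exp\Bigl(1-\frac{\pi^2(N-4)}{2\log(16M/m)}\Bigr).
\end{equation}
For $N\le4$ this holds trivially with $g_N=0$, and the same is true of
\eqref{eq:sign} and \eqref{eq:better} below. Taking $N=2Q$ and using
$2\pi^2/\log16<8$, we obtain
\begin{equation}\label{eq:mainQ}
  \norm{g(\bvec{B})-g_{2Q}(\bvec{B})}\le e^{9}\,e^{-\pi^2Q/\log(16M/m)}.
\end{equation}

\subsection{Gapped case}

Suppose that $E_g>0$. Then $M/m\le(E_M/E_g)^2$, and since $\log16<3$,
\[
  \log(16M/m)\le2\log(E_M/E_g)+3.
\]
So \eqref{eq:mainQ} gives \eqref{eq:gap}, uniformly in $\beta$.

At zero temperature, form $p$ and $W$ from the nodes for $[E_g,E_M]$, and let
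\begin{equation}
  g_N(x)=\frac{1-W(x)^2}{1+W(x)^2}
  =\frac{p(x)^2-p(-x)^2}{p(x)^2+p(-x)^2}.
\end{equation}
This function is odd, and $0\le1-g_N(x)\le2W(x)^2$ for $x>0$. By
\eqref{eq:W},
\begin{equation}\label{eq:sign}
  \norm{\sgn(\bvec{B})-g_N(\bvec{B})}
  \le2\exp\Bigl(2-\frac{\pi^2(N-4)}{\log(16E_M/E_g)}\Bigr).
\end{equation}
To see that $g_N$ has the form \eqref{eq:form}, note that
$g_N(i\omega)=i\tan2\theta(\omega)$, where
$\theta(\omega)=\sum_j\arctan(\omega/a_j)$ is the argument of $p(i\omega)$.
On $[0,\infty)$, $\theta$ increases from $0$ to $N\pi/2$. Hence $g_N$ has
poles at the $2N$ points $\pm i\omega_j$ defined by
\[
  \theta(\omega_j)=(2j-1)\pi/4,\qquad 1\le j\le N.
\]
The denominator has degree $2N$ and the numerator has lower degree. So these
poles are simple, there are no others, and \eqref{eq:form} holds, with
$w_j=1/\theta'(\omega_j)$. Taking $N=Q$ in \eqref{eq:sign} and using
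$\log16\le\log(16E_M/E_g)\le\log(E_M/E_g)+3$ gives \eqref{eq:zero}.

\subsection{Gapless case}

No gap was used in \eqref{eq:mainQ}. For every $E_g\ge0$ we have
$M/m\le1+(\beta E_M/\pi)^2$. If $\beta E_M\ge2$, then
\[
  16M/m\le16(\beta E_M)^2\le(\beta E_M)^6,
\]
and \eqref{eq:mainQ} gives \eqref{eq:gapless} with $C=\pi^2/6$. This
completes the proof of \eqref{eq:gap}--\eqref{eq:gapless}.

In terms of a tolerance $0<\epsilon<1$, \eqref{eq:main} shows that for any
finite $\beta$ it suffices to take
\begin{equation}
  N_{\pole}=4+\Bigl\lceil\frac{2}{\pi^2}
  \log\Bigl(16+\frac{16\beta^2E_M^2}{\pi^2}\Bigr)
  \log\frac e\epsilon\Bigr\rceil.
\end{equation}
When $\mu$ lies between the extreme eigenvalues, we may take
$E_M\le\Delta E$. This is the $\Or(\log\beta\Delta E)$ complexity that both
methods of \cite{LLYE} achieve, and no separate tail has to be expanded.

\section{Rational approximations based on least squares}
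\label{sec:ls}

The weights in \eqref{eq:remainder} need not be positive, and we make no
claim about cancellation in floating point arithmetic. If we give up closed
formulas, the bound \eqref{eq:W} also yields nonnegative weights and a larger
exponent. The construction is a Rayleigh--Ritz form of the rational
interpolation of Markov functions. The extremal property and the test
function $T$ below correspond to those used in \cite[Section 2.1]{BBL}.

Let $\beta<\infty$, keep $m$, $M$ and $F$ from \eqref{eq:mM} and
\eqref{eq:F}, and put $\nu=\frac4\beta\sum_l\delta_{s_l}$. This time let
$a_j$, $p$ and $W$ come from the nodes for $[\sqrt m,\sqrt M]$, and let $V$
be the real span of the $N$ functions $1/(s+a_j^2)$. The forms
$\int uv\ud\nu$ and $\int suv\ud\nu$ are finite on $V$. They are positive
definite because $\nu$ has infinite support. Choose a basis $u_j$ that is
orthonormal for the first form and diagonalizes the second, with eigenvalues
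$\lambda_j>0$, and let $\gamma_j=\int u_j\ud\nu$. For $z>0$ and
$u=\sum_jc_ju_j$,
\begin{equation}\label{eq:ls}
  \int\bigl(1-(z+s)u(s)\bigr)^2\frac{\ud\nu(s)}{z+s}
  =F(z)-2\sum_j\gamma_jc_j+\sum_j(z+\lambda_j)c_j^2.
\end{equation}
The minimum over $u\in V$ is $F(z)-F_N(z)$, where
$F_N(z)=\sum_j\gamma_j^2/(z+\lambda_j)$.

To bound this minimum, define $T$ by
\begin{equation*}
  T(-y^2)=\frac12\Bigl(W(y)+\frac1{W(y)}\Bigr)
  =\frac{p(y)^2+p(-y)^2}{2\prod_j(a_j^2-y^2)}.
\end{equation*}
Then $T(s)$ is a real polynomial of degree $N$ divided by
$\prod_j(s+a_j^2)$. For $s\ge0$ we have $\abs{T(s)}\le1$, because $\abs{W}=1$
on the imaginary axis. For $z>0$ different from all $a_j^2$, we have
$1/\abs{T(-z)}\le2\abs{W(\sqrt z)}$, and
\[
  u(s)=\frac{1-T(s)/T(-z)}{z+s}
\]
belongs to $V$, since its numerator vanishes at $s=-z$. Inserting this $u$ in
\eqref{eq:ls} gives
\[
  0\le F(z)-F_N(z)\le4W(\sqrt z)^2F(z),
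\]
which extends to all $z>0$ by continuity. The function
$g_N(x)=xF_N(x^2+\pi^2/\beta^2)$ has the form \eqref{eq:form} with
$w_j=\gamma_j^2$, and \eqref{eq:W} now gives
\begin{equation}\label{eq:better}
  \norm{g(\bvec{B})-g_N(\bvec{B})}
  \le4\exp\Bigl(2-\frac{\pi^2(N-4)}{\log\bigl(16\sqrt{M/m}\bigr)}\Bigr).
\end{equation}
As $M/m\to\infty$, the coefficient of $N$ here is asymptotically four times
that in \eqref{eq:main}.

\section{Numerical values of the bounds}
\label{sec:num}

Table~\ref{tab:count} gives the smallest $N_{\pole}$ for which
\eqref{eq:main} and \eqref{eq:better} guarantee an error of at most
$10^{-6}$, when $E_g=0$ and $E_M=\Delta E$. These numbers are evaluations of
the bounds, not experiments. The last column repeats the counts observed for
the contour method in \cite[Table 2]{LLYE}. Those refer to the density error
per electron for one tight binding Hamiltonian, so they serve only as a rough
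comparison.

\begin{table}[ht]
  \centering
  \begin{tabular}{r|c|c|c}
    \toprule
    $\beta\Delta E$ & bound \eqref{eq:main} & bound \eqref{eq:better}
    & observed in \cite{LLYE}\\
    \midrule
    $4{,}208$ & $56$ & $22$ & $58$\\
    $67{,}328$ & $73$ & $27$ & $76$\\
    $1{,}077{,}248$ & $89$ & $32$ & $88$\\
    $4{,}308{,}992$ & $98$ & $34$ & $92$\\
    \bottomrule
  \end{tabular}
  \vspace{1em}
  \caption{$N_{\pole}$ for a gapless system and tolerance $10^{-6}$.}
  \label{tab:count}
\end{table}

\section{Conclusion}

The estimates \eqref{eq:gap}--\eqref{eq:gapless} follow from the single
inequality \eqref{eq:W}. At finite temperature, subtracting
$W(z)W(s_l)/(z+s_l)$ from each Matsubara term $1/(z+s_l)$ leaves only $N$
poles in $z$, at a relative cost of at most $\abs{W(z)}$. At zero temperature
with a gap, $(1-W^2)/(1+W^2)$ is already the required expansion.

\end{document}
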